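# The Optimal Single-Draw Generalization Bound from Central Moments of the Information Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the generalization error of a randomized learning algorithm can be, at a prescribed confidence level, given the mutual information and the $m$th central moment of the information density. For every $m\ge1$, every sample size $n$, and every family of loss distributions, the answer is exactly the worst-case deviation of a single fixed hypothesis at an explicit, smaller failure probability.

For subgaussian losses, we evaluate this deviation by proving a Gaussian tail inequality that assumes nothing beyond subgaussianity. The resulting generalization bound improves the central-moment bound of Hellström and Durisi: the moment enters with the best possible coefficient, and a negative logarithmic term appears. The bound matches our converse up to a remainder of order $1/n$, and this order is optimal. In the high-confidence regime, the sample complexity for accuracy $\epsilon$ and $\sigma$-subgaussian losses is determined to within $18\sigma/\epsilon+7$ samples, however large the information measures are.

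## I. Introduction

Russo and Zou [1] and Xu and Raginsky [2] showed that a learning algorithm generalizes on average if its output carries little information about the training data. Much later work has asked what can be guaranteed, with high probability, for the one hypothesis that the algorithm returns [3]–[10]. This is called the *single-draw* scenario.

To compare the known answers, we fix some notation. A *learning problem* consists of a distribution $P_Z$ on an instance space $\mathcal Z$, a hypothesis space $\mathcal W$, a measurable loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R$, and an algorithm $P_{W|Z^n}$. The entries of $Z^n$ are i.i.d. with law $P_Z$, and we always assume $P_{WZ^n}\ll P_WP_{Z^n}$. The generalization error is
$$
\operatorname{gen}(w,z^n)=\frac1n\sum_{i=1}^n\ell(w,z_i)-\mathbb E_{P_Z}[\ell(w,Z)].
$$
A random variable $X$ is $\sigma$-subgaussian if $\mathbb E[e^{t(X-\mathbb EX)}]\le e^{\sigma^2t^2/2}$ for all real $t$. We call a problem $\sigma$-subgaussian if $\ell(w,Z)$ has this property for every $w$. The information density
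$$
\imath(w,z^n)=\log\frac{dP_{WZ^n}}{dP_WP_{Z^n}}(w,z^n)
$$
has mean $I(W;Z^n)$ under $P_{WZ^n}$. We write $M_m(W;Z^n)$ for the $L^m(P_{WZ^n})$ norm of $\imath-I(W;Z^n)$. Logarithms are natural. Given $\delta\in(0,1)$, the goal is to find a small $\epsilon$ such that
$$
P_{WZ^n}\big[\,|\operatorname{gen}(W,Z^n)|>\epsilon\,\big]\le\delta. \tag{1}
$$

For $\sigma$-subgaussian problems, the argument of Bassily *et al.* [3], as refined in [5], gives (1) with
$$
\epsilon=\sqrt{\frac{2\sigma^2}{n}\left(\frac{I(W;Z^n)+H_b(\delta)}{\delta}+\log2\right)}, \tag{2}
$$
where $H_b$ is the binary entropy. Esposito, Gastpar, and Issa [4] obtained a logarithmic dependence on $1/\delta$ from larger information measures, such as maximal leakage. Hellström and Durisi [5] connected the two regimes through the bound
$$
\epsilon=\sqrt{\frac{2\sigma^2}{n}\left(I(W;Z^n)+\frac{M_m(W;Z^n)}{(\delta/2)^{1/m}}+\log\frac2\delta\right)}. \tag{3}
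$$
Their first derivation of (3) tunes a parameter after the data are drawn, a step that was later corrected; see [6]–[8]. Their second derivation, by the strong converse lemma, is unaffected and gives $\log(4/\delta)$ as the last term. We rely on neither.

Chu and Raginsky [9] derived related tail bounds from a decorrelation lemma. More recently, Liu, Fan, and Gündüz [10] sharpened the change of measure for many divergences. In particular, they replace the strong converse lemma by
$$
P[E]\le\gamma\bar P[E]+\mathbb E_{\bar P}\Big[\big(dP/d\bar P-\gamma\big)_+\Big],\qquad\gamma\ge0. \tag{4}
$$
They take $P=P_{WZ^n}$ and $\bar P=P_WP_{Z^n}$, let $E$ be the event in (1), and use the Chernoff bound $\bar P[E]\le2e^{-n\epsilon^2/(2\sigma^2)}$.

These results do not identify the best bound obtainable from $I(W;Z^n)$ and $M_m(W;Z^n)$. Slack can enter when the law of $\imath$ is summarized by two numbers, when the measure is changed, and when the Chernoff bound is applied. We address all three steps.

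*Contributions.* Fix $m\in[1,\infty]$ and $I,M\in[0,\infty)$. Let $\epsilon_n^\star$ be the least $\epsilon$ for which (1) holds for every $\sigma$-subgaussian problem with
$$
I(W;Z^n)\le I,\qquad M_m(W;Z^n)\le M. \tag{5}
$$
Define
$$
c_m(\delta)=\big(\delta+\delta^m(1-\delta)^{1-m}\big)^{-1/m},\qquad
h_\delta(A)=\log\big(\delta e^{-A}+(1-\delta)e^{\delta A/(1-\delta)}\big),
$$
with $c_\infty(\delta)=\min\{1,(1-\delta)/\delta\}$. The function $h_\delta$ is strictly convex with $h_\delta(0)=h_\delta'(0)=0$, so it is an increasing bijection of $[0,\infty)$. With $Q$ denoting the standard Gaussian tail function, put
$$
\Gamma=\min\{c_m(\delta)M,\;h_\delta^{-1}(I)\},\qquad
\beta=\delta e^{-I-\Gamma},\qquad x_\star=Q^{-1}(\beta/2). \tag{6}
$$

Theorem 2 shows that $\epsilon_n^\star$ *equals* the worst-case deviation of a fixed hypothesis at failure probability $\beta$. Theorem 4 evaluates it: if $n\ge8$ and $x_\star\ge4$, then
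$$
\boxed{\;\frac{\sigma x_\star}{\sqrt n}\;\le\;\epsilon_n^\star\;\le\;\frac{\sigma x_\star}{\sqrt{n-7}}+\frac{18\sigma}{n-7}\;} \tag{7}
$$
The condition $x_\star\ge4$ holds once $I+\Gamma+\log(1/\delta)\ge10$. With a larger absolute constant in place of $18$, (7) holds for all $I$, $M$, and $\delta\le1/2$.

To compare (7) with (3), note that $\Gamma\le M/\delta^{1/m}$. Moreover, with $L=I+\Gamma+\log(2/\delta)$, the usual expansion of $Q$ gives
$$
\frac{x_\star^2}{2}=L-\frac12\log(4\pi L)+o(1),\qquad L\to\infty. \tag{8}
$$
Thus the moment term shrinks by a factor of at least $2^{1/m}$, and an unbounded logarithmic term is subtracted. The lower bound in (7) shows that only the remainder can be improved further. For example, take $\sigma=1/2$, $\epsilon=0.01$, $\delta=0.05$, $m=2$, $I=10$, and $M=3$. Then (3) requires about $163{,}300$ samples, while the true worst-case requirement lies between $119{,}400$ and $120{,}400$.

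The upper bound in (7) requires restoring the Gaussian prefactor that the Chernoff bound loses. This was done by Talagrand [11] for bounded summands, by Pinelis [12] for Rademacher sums, and by Fan, Grama, and Liu [13] for summands bounded above under a moment condition. Ramdas and Martinez-Taboada [14] construct subgaussian confidence intervals whose limiting width is Gaussian. We need a bound for the plain sample mean that is uniform over all subgaussian laws and over arbitrarily small levels $\beta$. Theorem 3 provides one.

## II. Bounds via the Neyman–Pearson Lemma

We first find the worst case when the whole law of the information density is prescribed. Let $\mathcal F$ be a nonempty family of distributions on $\mathbb R$ with finite means. An *$\mathcal F$-problem* is one in which the law of $\ell(w,Z)$ belongs to $\mathcal F$ for every $w$. The worst-case tail of a fixed hypothesis is
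$$
q_n(\epsilon)=\sup_{F\in\mathcal F}\;\mathbb P\bigg[\Big|\frac1n\sum_{i=1}^nX_i-\mathbb EX_1\Big|>\epsilon\bigg],\qquad X_i\text{ i.i.d. with law }F. \tag{9}
$$

A *profile* is a nonincreasing probability density $g$ on $(0,1)$. A problem has profile $g$ if $e^{\imath}$, under $P_WP_{Z^n}$, is distributed as $g(U)$ with $U$ uniform. Every problem has a profile, namely the nonincreasing rearrangement of $e^\imath$. Under $P_{WZ^n}$, the information density is then distributed as $\log g(S)$, where $S$ has density $g$.

**Theorem 1.** *For every profile $g$, every $n\ge1$, and every $\epsilon\ge0$,*
$$
\sup P_{WZ^n}\big[\,|\operatorname{gen}(W,Z^n)|>\epsilon\,\big]=\int_0^{q_n(\epsilon)}g(s)\,ds, \tag{10}
$$
*where the supremum is over all $\mathcal F$-problems with profile $g$.*

The upper bound is the Neyman–Pearson lemma, or equivalently (4) with the best $\gamma$. The new part is the converse, in which the data must be i.i.d. and $P_W$ must be the true marginal of the algorithm.

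*Proof.* Write $P=P_{WZ^n}$, $\bar P=P_WP_{Z^n}$, and $t=q_n(\epsilon)$, and let $E$ be the event in (10). By Fubini's theorem, $\bar P[E]\le t$. The upper bound is immediate if $t\in\{0,1\}$. Otherwise, integrate $e^\imath1_E\le\gamma1_E+(e^\imath-\gamma)_+$ under $\bar P$ with $\gamma=g(t)$. This gives
$$
P[E]\le t\,g(t)+\int_0^1\big(g(s)-g(t)\big)_+\,ds=\int_0^tg(s)\,ds.
$$

For the converse, fix $F\in\mathcal F$ and a measurable $f:[0,1)\to\mathbb R$ that maps the uniform law to $F$. Let
$$
B=\bigg\{v\in[0,1)^n:\Big|\frac1n\sum_{i=1}^nf(v_i)-\int_0^1f\Big|>\epsilon\bigg\},
$$
and let $q$ be its Lebesgue measure. Define
$$
\psi(v)=\begin{cases}\operatorname{Leb}\{v'\in B:v_1'\le v_1\},&v\in B,\\ q+\operatorname{Leb}\{v'\in[0,1)^n\setminus B:v_1'\le v_1\},&v\notin B.\end{cases}
$$
Apply the probability integral transform separately on $B$ and on its complement. It shows that $\psi$ maps the uniform law on $[0,1)^n$ to the uniform law on $(0,1)$, and that $B=\{\psi<q\}$ up to a null set. We set $g(0)=g(1)=0$.

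Take an integer $N>n^2$. Let $P_Z$ be uniform on $\mathcal Z=\{1,\dots,N\}\times[0,1)$, let $\mathcal W=[0,1)^N$, and put
$$
\ell(w,(j,u))=f(w_j\oplus u),
$$
where $\oplus$ is addition modulo one. For every $w$, the loss has law $F$. Given $z_i=(j_i,u_i)$, write $v_i=w_{j_i}\oplus u_i$. The algorithm draws $W$ from the Lebesgue density
$$
k(w\,|\,z^n)=\begin{cases}g(\psi(v)),&\text{if }j_1,\dots,j_n\text{ are distinct},\\ g(v_1),&\text{otherwise.}\end{cases}
$$

Fix $z^n$ and let $w$ be uniform. Then $v_1$ is uniform, and the whole vector $v$ is uniform if the indices are distinct. In both cases $k(w|z^n)$ is distributed as $g(U)$. In particular, $k(\cdot|z^n)$ integrates to one.

Now fix $w$ and $j^n$ and let $u^n$ be uniform. Again $v$ is uniform, so $k$ averages to one. Hence $P_W$ is uniform, $e^\imath=k$, and the problem has profile $g$.

The indices are distinct with probability at least $1-n^2/N$. Conditionally on this event, $v$ has density $g\circ\psi$ under $P$. Therefore
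$$
P[E]\ge\Big(1-\frac{n^2}N\Big)\int_Bg(\psi(v))\,dv=\Big(1-\frac{n^2}N\Big)\int_0^qg(s)\,ds.
$$
Let $N\to\infty$ and take the supremum over $F$. ∎

### A. The Exact Central-Moment Bound

We next optimize (10) over the profiles allowed by (5). As in Cantelli's inequality, whose constant is $c_2(\delta)=\sqrt{(1-\delta)/\delta}$, a two-point law is extremal.

**Theorem 2.** *Let $m\in[1,\infty]$, $I,M\in[0,\infty)$, and $n\ge1$, and let $\beta$ be as in (6). The guarantee (1) holds for every $\mathcal F$-problem satisfying (5) if and only if*
$$
q_n(\epsilon)\le\beta.
$$

*Proof.* For a profile $g$, the map $t\mapsto\int_0^tg$ is continuous and increases strictly until it reaches one. So there is a unique $b=b(g)$ with $\int_0^bg=\delta$. By Theorem 1, (1) holds for all $\mathcal F$-problems with profile $g$ exactly when $q_n(\epsilon)\le b(g)$. Since (5) depends only on the profile, it suffices to show that the minimum of $b(g)$ under (5) is $\beta$.

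Let $S$ have density $g$. Put $I_0=\mathbb E[\log g(S)]\le I$ and $Y=\log g(S)-I_0$. Let $A=\mathbb E[Y\mid S<b]$. Because $g$ is nonincreasing and $\mathbb EY=0$, we have
$$
A\ge0,\qquad \mathbb E[Y\mid S\ge b]=-\frac{\delta A}{1-\delta}.
$$
A variable equal to $A$ with probability $\delta$, and to $-\delta A/(1-\delta)$ otherwise, has $L^m$ norm $A/c_m(\delta)$. Conditional expectation contracts $L^m$, so $A\le c_m(\delta)M$.

Jensen's inequality gives
$$
b\ge\delta\,\mathbb E[1/g(S)\mid S<b]\ge\delta e^{-I_0-A}, \tag{11}
$$
$$
1-b\ge(1-\delta)\,\mathbb E[1/g(S)\mid S\ge b]\ge(1-\delta)e^{-I_0+\delta A/(1-\delta)}.
$$
Adding these two inequalities yields $h_\delta(A)\le I_0\le I$. Hence $A\le\Gamma$, and (11) gives $b\ge\beta$.

For equality, let $r=e^{h_\delta(\Gamma)-I}\le1$ and consider
$$
g_\star(s)=\begin{cases}e^{I+\Gamma},&0<s<\beta,\\ e^{I-\delta\Gamma/(1-\delta)},&\beta\le s<r,\\ 0,&r\le s<1.\end{cases} \tag{12}
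$$
Since $r-\beta=(1-\delta)e^{-I+\delta\Gamma/(1-\delta)}$, the first two pieces have masses $\delta$ and $1-\delta$. Thus $g_\star$ is a profile with $b(g_\star)=\beta$. Its mutual information is $I$, and its value of $M_m$ is $\Gamma/c_m(\delta)\le M$. ∎

**Corollary 1.** *For all values of the parameters,*
$$
\frac{\sigma x_\star}{\sqrt n}\le\epsilon_n^\star\le\sqrt{\frac{2\sigma^2}{n}\left(I+\Gamma+\log\frac2\delta\right)}. \tag{13}
$$
*The lower bound persists if the loss is required to be nonnegative and bounded.*

*Proof.* Apply Theorem 2 to the family of $\sigma$-subgaussian laws. The upper bound follows from $q_n(\epsilon)\le2e^{-n\epsilon^2/(2\sigma^2)}$.

For the lower bound, clip an $\mathcal N(0,\sigma^2)$ variable to $[-C,C]$ and add $C$. The result is nonnegative and bounded. It is $\sigma$-subgaussian, because clipping preserves symmetry and does not increase $\cosh(tX)$. Letting $C\to\infty$ gives $q_n(\epsilon)\ge2Q(\epsilon\sqrt n/\sigma)$. This exceeds $\beta$ whenever $\epsilon<\sigma x_\star/\sqrt n$. ∎

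### B. Remarks on Theorem 2

The upper bound in (13) already implies (3), and it is strictly smaller when $M>0$ and $m<\infty$. It also implies (2). Indeed, $h_\delta(A)\ge\log(1-\delta)+\delta A/(1-\delta)$, which gives
$$
I+h_\delta^{-1}(I)+\log\frac1\delta\le\frac{I+H_b(\delta)}\delta.
$$

The exponent of $\delta$ in (3) cannot be improved. Since $h_\delta(A)\le\delta A/(1-\delta)$, we have $h_\delta^{-1}(I)\ge I(1-\delta)/\delta$. Hence, for fixed $I,M>0$ and $1<m<\infty$, we get $\Gamma\sim M\delta^{-1/m}$ as $\delta\to0$. By (8) and (13), it follows that $n(\epsilon_n^\star)^2/(2\sigma^2)\sim M\delta^{-1/m}$.

Knowing several central moments gives no more than using the best one. Suppose that $M_m(W;Z^n)\le M^{(m)}$ for all $m$ in a subset of $[1,\infty]$. The profile (12) depends on $m$ only through $\Gamma$. Therefore Theorem 2 and its proof remain valid with $c_m(\delta)M$ replaced by $\inf_mc_m(\delta)M^{(m)}$.

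For the $0$–$1$ loss, $\mathcal F$ is the family of Bernoulli laws. Theorem 2 then gives the exact criterion $\sup_p\mathbb P[\,|\mathrm{Bin}(n,p)/n-p|>\epsilon\,]\le\beta$.

All optimality statements here concern the worst case under (5). A particular algorithm may generalize much better. We do not treat orders $m<1$.

## III. Bounds via a Gaussian Tail Inequality

We now show that the lower bound in (13) is essentially exact. The only external tool needed for this is the Berry–Esseen theorem, which holds with constant $0.4748<1/2$ [15, Cor. 1].

**Lemma 1.** *Let $X_1,\dots,X_n$ be i.i.d. with variance $\tau^2>0$ and third absolute central moment $\rho<\infty$. The distribution function of their sum differs from the Gaussian one with the same mean and variance by at most $\rho/(2\tau^3\sqrt n)$.*

As in [11]–[13], we combine this with an exponential tilt. The difficulty is that subgaussianity gives no lower bound on the variance. We show that a small tilted variance is offset by a gain in the Chernoff exponent.

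**Theorem 3.** *Let $X_1,\dots,X_n$ be i.i.d., centered, and $1$-subgaussian. Let $a>0$ and $x=a\sqrt n$. If $x\ge4$, then*
$$
\mathbb P\bigg[\frac1n\sum_{i=1}^nX_i\ge a\bigg]\le(1+Ka)\,e^{7a^2/2}\,Q(x) \tag{14}
$$
*with $K=9$. With a larger absolute constant $K$, (14) holds for all $x\ge1/2$.*

*Proof.* We may assume that $X=X_1$ is nondegenerate. Let $p$ denote the probability in (14), let $\phi$ be the standard Gaussian density, and put
$$
R(x)=e^{x^2/2}Q(x)=\int_0^\infty e^{-xt}\phi(t)\,dt.
$$
The function $\Lambda(t)=\log\mathbb E[e^{tX}]$ satisfies $0\le\Lambda(t)\le t^2/2$. Let $\mathbb P_a$ and $\mathbb E_a$ refer to the measure under which the $X_i$ are i.i.d. with density $e^{aX-\Lambda(a)}$ relative to their original law. Let $\mu$, $\tau^2$, and $\rho$ be the mean, variance, and third absolute central moment of $X$ under $\mathbb P_a$. Finally, set
$$
\Delta=\frac{a^2}2-\Lambda(a)\in\Big[0,\frac{a^2}2\Big],\qquad u=\sqrt n\,(a-\mu),\qquad\kappa=e^{-a^2/2}.
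$$

*Step 1: the tilted moments.* Since $\Lambda$ is convex and $\Lambda'(a)=\mu$, we have $\mu^2/2\ge\Lambda(\mu)\ge\Lambda(a)+\mu(\mu-a)$. Rearranging gives
$$
(a-\mu)^2\le2\Delta,\qquad\text{that is,}\qquad n\Delta\ge u^2/2. \tag{15}
$$

For the variance, we use the Hammersley–Chapman–Robbins argument [16]. The variable $D=e^{\Lambda(a)-aX}$ satisfies
$$
\mathbb E_a[D]=1,\qquad\mathbb E_a[D^2]=e^{\Lambda(a)+\Lambda(-a)}\le e^{a^2},\qquad\operatorname{Cov}_a(X,D)=-\mu.
$$
By the Cauchy–Schwarz inequality, $\mu^2\le\tau^2(e^{a^2}-1)\le\tau^2a^2e^{a^2}$. Hence
$$
\tau\ge\kappa\mu/a=\kappa\,(1-u/x). \tag{16}
$$

For the third moment, note that for every real $t$,
$$
\mathbb E_a[e^{t(X-\mu)}]=e^{\Lambda(a+t)-\Lambda(a)-t\mu}\le e^{\Delta+t(a-\mu)+t^2/2}.
$$
Use this at $t=\pm\sqrt3$, together with $|y|^3\le(\sqrt3/e)^3e^{\sqrt3|y|}$. Then apply $\cosh y\le e^{y^2/2}$ and (15) to obtain
$$
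\rho\le2(3/e)^{3/2}e^\Delta\cosh\big(\sqrt3(a-\mu)\big)\le2.32\,e^{4\Delta}\le2.32\,\kappa^{-4}. \tag{17}
$$

*Step 2: change of measure.* Under $\mathbb P_a$, the variable $T=n^{-1/2}\sum_i(X_i-a)$ has mean $-u$ and variance $\tau^2$. Moreover,
$$
p=e^{-x^2/2-n\Delta}\,\mathbb E_a\big[e^{-xT}1_{\{T\ge0\}}\big].
$$
The expectation is at most one, and it equals $\int_0^\infty xe^{-xt}\,\mathbb P_a[0\le T\le t]\,dt$. Apply Lemma 1 at both endpoints of $[0,t]$ and use (15). This gives
$$
p\le e^{-x^2/2-u^2/2}\min\Big\{1,\;H+\frac{\rho}{\tau^3\sqrt n}\Big\}, \tag{18}
$$
where $H$ is the same expectation for an $\mathcal N(-u,\tau^2)$ variable. With $v=u/\tau$,
$$
H=\int_0^\infty e^{-x\tau t}\phi(t+v)\,dt.
$$

*Step 3: the Gaussian term.* We claim that, for all $t\ge0$,
$$
x\tau t+\frac{(t+v)^2}2\ge\kappa xt+\frac{\kappa^2t^2}2. \tag{19}
$$
By (16), we have $x\tau\ge\kappa x-\kappa\tau v$.

Suppose first that $v\ge0$. If $\tau\le1$, then $x\tau+v\ge\kappa x+(1-\kappa\tau)v\ge\kappa x$. If $\tau>1$, then $x\tau+v\ge\kappa x$ trivially. The left side of (19) is at least $(x\tau+v)t+t^2/2$, so (19) follows.

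Suppose next that $v<0$. Then (16) gives $\tau\ge\kappa$, so $x\tau\ge\kappa x+\kappa^2|v|$. The difference of the two sides of (19) is therefore at least
$$
\kappa^2|v|t+\frac{(t-|v|)^2}2-\frac{\kappa^2t^2}2=\frac{(1-\kappa^2)(t-|v|)^2+\kappa^2v^2}2\ge0.
$$
This proves (19). Integrating, we find
$$
H\le\int_0^\infty e^{-\kappa xt}\phi(\kappa t)\,dt=\frac{R(x)}\kappa. \tag{20}
$$

*Step 4: the range $x\ge4$.* The standard estimate $Q(x)\ge x\phi(x)/(1+x^2)$ gives $R(x)\ge3/(8x)$.

If $u\ge3x/4$, then $e^{-u^2/2}\le e^{-9x^2/32}\le3/(8x)$. The last inequality holds because $xe^{-9x^2/32}$ decreases on $[4,\infty)$ and is below $0.05$ at $x=4$. In this case (18) gives $p\le Q(x)$.

If $u<3x/4$, we claim that
$$
e^{-u^2/2}(1-u/x)^{-3}\le1.44. \tag{21}
$$
This is clear for $u\le0$. For $r=u/x\in[0,3/4)$, the logarithm of the left side is at most $-8r^2-3\log(1-r)$. This function has derivative $(4r-1)(4r-3)/(1-r)$, so its maximum on $[0,3/4]$ is at $r=1/4$. Since $e^{-1/2}(4/3)^3<1.44$, (21) follows.

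Inserting (16), (17), (20), and (21) into (18), and using $1/\sqrt n=a/x\le(8/3)\,aR(x)$, we get
$$
p\le e^{-x^2/2}\left(\frac{R(x)}\kappa+\frac{1.44\cdot2.32}{\kappa^7\sqrt n}\right)\le\kappa^{-7}(1+9a)\,Q(x).
$$

*Step 5: the range $1/2\le x<4$.* The variance $s^2$ of $X$ is at most one. The computation in (17) without a tilt gives $\mathbb E|X|^3\le2.32$. If $s^2\le Q(4)/4$, Chebyshev's inequality gives $p\le4s^2\le Q(x)$. Otherwise, Lemma 1 gives
$$
p\le Q(x/s)+\frac{1.16}{s^3\sqrt n}\le Q(x)+\frac C{\sqrt n}
$$
for an absolute constant $C$. Since $1/\sqrt n\le2a$ and $Q(x)\ge Q(4)$, (14) holds with $K=\max\{9,\,2C/Q(4)\}$. ∎

### A. The Optimal Bound for Subgaussian Losses

Combining Theorems 2 and 3 gives our main result.

**Theorem 4.** *Let $m\in[1,\infty]$ and $I,M\in[0,\infty)$, and define $x_\star$ by (6). Assume either that $x_\star\ge4$ and $K=9$, or that $\delta\le1/2$ and $K$ is the larger absolute constant of Theorem 3. Then, for all $n\ge8$,*
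$$
\frac{\sigma x_\star}{\sqrt n}\le\epsilon_n^\star\le\frac{\sigma x_\star}{\sqrt{n-7}}+\frac{2K\sigma}{n-7}. \tag{22}
$$
*Moreover, for $\epsilon>0$, the guarantee (1) holds for every $\sigma$-subgaussian problem satisfying (5) if*
$$
n\ge\frac{\sigma^2x_\star^2}{\epsilon^2}+\frac{2K\sigma}\epsilon+7, \tag{23}
$$
*and it fails for some such problem if $n<\sigma^2x_\star^2/\epsilon^2$.*

*Proof.* Both lower bounds are contained in Corollary 1. Put $a=\epsilon/\sigma$ and $x=a\sqrt n$. Condition (23) reads
$$
(n-7)a^2-2Ka\ge x_\star^2, \tag{24}
$$
and it implies $x\ge x_\star$. If $\delta\le1/2$, then $x_\star\ge Q^{-1}(1/4)>1/2$. So under either assumption Theorem 3 applies to both tails in (9). Since $1+Ka\le e^{Ka}$ and $R$ is decreasing,
$$
q_n(\epsilon)\le2R(x)\exp\left(-\frac{(n-7)a^2-2Ka}2\right)\le2R(x_\star)e^{-x_\star^2/2}=\beta.
$$
Theorem 2 now gives (1).

Finally, the choice $a=x_\star/\sqrt{n-7}+2K/(n-7)$ makes the left side of (24) equal to $a\,x_\star\sqrt{n-7}\ge x_\star^2$. This proves (22). ∎

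The same argument settles the maximal leakage bound considered in [4], [5], and [10]. Recall that $\mathcal L(Z^n\to W)=\log\mathbb E_{P_W}[\operatorname{ess\,sup}_{P_{Z^n}}e^\imath]$.

**Corollary 2.** *Let $L_0\ge0$. Theorems 2 and 4 remain valid if (5) is replaced by $\mathcal L(Z^n\to W)\le L_0$ and $\beta$ is replaced by $\delta e^{-L_0}$.*

*Proof.* As in [4], bound $e^\imath$ by its essential supremum over the data. This shows that the probability in (1) is at most $e^{L_0}q_n(\epsilon)$. Conversely, a problem with profile $e^{L_0}1_{(0,e^{-L_0})}$ has maximal leakage at most $L_0$. For this profile, (10) equals $\min\{1,e^{L_0}q_n(\epsilon)\}$. This proves the analogue of Theorem 2, from which the analogue of Theorem 4 follows as before. ∎

### B. Necessity of the Remainder Terms

We do not claim that the constants $18$ and $7$ in (7) are optimal. However, neither correction can be dropped.

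**Proposition 1.**

1. *For fixed $m$, $I$, $M$, and $\delta$,*
$$\limsup_{n\to\infty}\,n\big(\epsilon_n^\star-\sigma x_\star/\sqrt n\big)\ge\sigma.$$
2. *The number $7$ in (22) cannot be replaced by any $c<1/2$, whatever the absolute constant $K$.*

*Proof.* For the first claim, fix $\eta\in(0,1)$. Along the even integers, $x_\star\sqrt n$ tends to infinity with increments tending to zero. So there is a sequence of even $n$, with even integers $k_n$, such that $k_n-x_\star\sqrt n\to\eta$.

Let $S_n$ be a sum of $n$ independent uniform signs. The lattice Edgeworth expansion [17, Sec. XVI.4] states that, at midpoints of the lattice, the distribution function of $S_n/\sqrt n$ is within $o(n^{-1/2})$ of the standard Gaussian one. Hence
$$
\mathbb P[S_n\ge k_n]=Q\Big(\frac{k_n-1}{\sqrt n}\Big)+o(n^{-1/2})=\frac\beta2+\frac{(1-\eta)\phi(x_\star)+o(1)}{\sqrt n}.
$$
The uniform law on $\{0,2\sigma\}$ is $\sigma$-subgaussian. Thus, for large $n$ in the sequence, $q_n(\epsilon)>\beta$ for all $\epsilon<\sigma k_n/n$. Theorem 2 gives $\epsilon_n^\star\ge\sigma k_n/n$. Now let $\eta\uparrow1$.

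For the second claim, we use the Kearns–Saul inequality [18], [19]. It states that a Bernoulli variable $V$ with mean $\theta\in(0,1/2)$ is $s$-subgaussian with
$$
s^2=\frac{1-2\theta}{2\log((1-\theta)/\theta)}.
$$
Take $\theta=1/n$ and the loss $\sigma V/s$. With probability $n^{-n}$, all $n$ copies of $V$ equal one. The deviation is then $\sigma(1-\theta)/s\ge\sigma\sqrt{2\log(n-1)}$.

Fix $\delta$, take $M=0$, and for large $n$ choose $I$ so that $\beta=n^{-n}/2$. Theorem 2 gives $(\epsilon_n^\star)^2\ge2\sigma^2\log(n-1)$, while (8) gives $x_\star^2=2n\log n-(1+o(1))\log n$. Therefore
$$
\epsilon_n^\star\ge\frac{\sigma x_\star}{\sqrt{n-1/2+o(1)}}.
$$
Since $x_\star/\sqrt n\to\infty$, it follows that $n\big(\epsilon_n^\star-\sigma x_\star/\sqrt{n-c}\big)\to\infty$ for every $c<1/2$. ∎
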